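# How small can a fair lottery be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** García-Soriano and Bonchi proposed to make a maxmin-fair matching mechanism transparent by publishing every matching it might return, and asked how short this list can be. Their algorithm splits a bipartite graph into blocks, and uses $l$ matchings for a block whose users are each matched with probability $p/l$ (in lowest terms). We prove two tight results on how far this can be improved for a single block.

First, for every large odd $l$ and $p=(l-1)/2$, it is NP-hard under randomized reductions to distinguish graphs that have a fair lottery over $O(\log l/\log\log l)$ matchings from graphs that need $\Omega(l)$. Both ends of this gap are optimal up to constant factors. The hardness persists if an additive error of a sufficiently small inverse power of $l$ is tolerated.

Second, for $n$ users and $r$ jobs with $r/n$ bounded away from $0$ and $1$, the worst-case number of matchings needed is $\Theta(n/\mu)$. Here $\mu$ is the least value of $\max(a,|ar-bn|)$ over fractions $b/a\ne r/n$. Averaged over $r$ in this range, the worst case has order $\sqrt n$, against the previous bound of $n$.

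## 1 Introduction

When jobs are scarce, a matching mechanism can treat its applicants fairly only by drawing lots. García-Soriano and Bonchi [9] studied *maxmin-fair* lotteries, which maximize the smallest probability of being matched, then the second smallest, and so on. For bipartite graphs these implement the egalitarian solution of Bogomolnaia and Moulin [3].

An applicant who loses may wish to check that the draw was fair. The protocol suggested in [9] is to publish all matchings in the lottery with their probabilities, and then select one in public. This calls for a lottery with few matchings.

The algorithm of [9] splits the users into blocks of equal satisfaction probability. A block with probability $p/l$ in lowest terms is served by the uniform distribution over a list of $l$ matchings, and $l$ can be as large as the number of users in the block. Sometimes little better is possible.

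**Example 1 (A long list).** Take $p$ jobs, each with two applicants who fit that job only, and one versatile applicant who fits every job. A fair lottery matches each of the $l=2p+1$ applicants with probability $p/l$. Every job must then go to the versatile applicant with probability $1-2p/l>0$. She takes one job at a time, so at least $p$ matchings are needed.

**Unequal probabilities.** On other graphs, non-uniform lotteries can be shorter.

**Example 2 (A short list).** Let five applicants all fit two jobs, so that $l=5$. Four outcomes suffice: select $\{1,2\}$ with probability $2/5$, and each of $\{3,4\},\{3,5\},\{4,5\}$ with probability $1/5$. More generally, Lemma 3 below serves the complete bipartite graph with $2p+1$ applicants and $p$ jobs by $O(\log p/\log\log p)$ matchings.

These examples raise two questions. Can an efficient algorithm find a short list when one exists? And for which numbers of users and jobs can a long list be forced?

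**Overview of our contributions.** We answer both questions for graphs consisting of one block. The lower bounds therefore apply to the general problem too.

- We show that the guarantee of $l$ matchings is optimal for polynomial-time algorithms up to a constant factor, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For every large odd $l$, this holds even if the graph is promised to have a fair lottery of size $O(\log l/\log\log l)$ (Theorem 1). No graph has a fair lottery of smaller order (Proposition 1).
- In terms of the optimal size $s$, the algorithm of [9] returns $s^{O(s)}$ matchings. Under the same assumption, $s^{\Omega(s)}$ is unavoidable (Corollary 1).
- We determine, up to constant factors, the worst-case size of a fair lottery for $n$ users and $r$ jobs, when $r/n$ is bounded away from $0$ and $1$ (Theorem 2). It depends on how well $r/n$ is approximated by other fractions. It is linear in Example 1 because $p/(2p+1)$ is very close to $1/2$, but its average over $r$ is $\Theta(\sqrt n)$ (Corollary 2). The upper bound is attained in polynomial time.

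## 2 Problem definition

Let $G$ be a bipartite graph between $n$ *users* and $r$ *jobs*, where $0<r<n$. Write $\lambda=r/n=p/l$, with $p$ and $l$ coprime. A *lottery* is a probability distribution over matchings of $G$. Its *size* is the number of matchings with positive probability.

**Definition 1.** A lottery is *fair* if it matches every user with probability exactly $\lambda$. The graph $G$ is *balanced* if it has a fair lottery, and $\sigma(G)$ then denotes the least size of one.

The average satisfaction probability never exceeds $\lambda$. Hence the fair lotteries of a balanced graph are exactly its maxmin-fair lotteries, and they always fill every job. Balanced graphs are the single-block instances of [9].

By the integrality of the bipartite matching polytope, $G$ is balanced if and only if it has a fractional matching of total value $\lambda$ at each user and $1$ at each job. One maximum-flow computation tests this.

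**Problem 1.** Given a balanced graph, find a fair lottery of small size.

The only restriction on the lottery is the users' satisfaction probabilities. The probability of using any particular edge is free.

**Proposition 1.** *If $G$ is balanced and $s=\sigma(G)$, then $s\le l\le(s+1)^{(s+1)/2}$. In particular, $s=\Omega(\log l/\log\log l)$.*

*Proof.* The algorithm of [9] gives $s\le l$, in polynomial time.

For the other inequality, take a smallest fair lottery, with probability vector $w$. The indicator vectors of its sets of matched users are linearly independent. Indeed, all these sets have size $r$, so the coefficients of a dependence would sum to zero, and moving $w$ along them would eliminate a matching.

Thus $Aw=\lambda\mathbf 1$ for some nonsingular $s\times s$ matrix $A$ with entries in $\{0,1\}$. Since $\mathbf 1^{\mathsf T}w=1$,
$$
\det\begin{pmatrix}A&\mathbf 1\\ \mathbf 1^{\mathsf T}&0\end{pmatrix}
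=-\det(A)\,\mathbf 1^{\mathsf T}A^{-1}\mathbf 1=-\det(A)\,\frac lp .
$$
This is a nonzero integer and hence a multiple of $l$. Hadamard's inequality bounds its absolute value by $(s+1)^{(s+1)/2}$. ∎

## 3 Small fair lotteries are hard to find

Our main result is that the two extremes allowed by Proposition 1 cannot be told apart efficiently.

**Theorem 1.** *There are constants $c,C>0$ such that, for every sufficiently large odd $l$, the following problem is NP-hard under randomized reductions with bounded two-sided error. Given a balanced graph $G$ with $\lambda=(l-1)/(2l)$, distinguish between:*

- **Yes:** *$\sigma(G)\le C\log l/\log\log l$.*
- **No:** *every lottery of size at most $cl$ matches some user with probability less than $\lambda-l^{-C}$. In particular, $\sigma(G)>cl$.*

*If $cl$ is replaced by $l^c$, the problem is NP-hard under deterministic reductions.*

**Corollary 1.**

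*(a) There is $c'>0$ such that the following holds for every sufficiently large constant $s$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm finds a fair lottery of size at most $s^{c's}$ in every balanced graph with $\sigma(G)\le s$.*

*(b) Let $\varepsilon>0$. Unless NP has deterministic quasi-polynomial-time algorithms, $\sigma(G)$ cannot be approximated within a factor $2^{(\log n)^{1-\varepsilon}}$ in polynomial time.*

By Proposition 1, the algorithm of [9] matches (a) up to the constant in the exponent.

Throughout this section $l=2p+1$.

### 3.1 Overview of our techniques

1. We start from a gap problem on graphs whose vertices are grouped into classes (Section 3.2). Either one vertex per class spans many edges, or even $\Omega(l)$ vertices per class span few.
2. We construct $O(\log l/\log\log l)$ outcomes, one of which has probability $1/l$ (Section 3.3). A group of interchangeable users can share its jobs fairly over these outcomes, even if it lends or borrows many jobs in that one outcome.
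3. We represent each class by a single job or a single user, which we call its *hub* (Section 3.4). A lottery of size $t$ gives each hub at most $t$ partners, and so selects at most $t$ vertices per class. Hall's condition forces these vertices to span many edges. Conversely, if one vertex per class suffices, then the hubs never change groups, and all other lending between groups can take place in one outcome.

### 3.2 A gap problem on graphs

Let $H$ be a bipartite graph whose left side is partitioned into classes $A_1,\dots,A_N$ and whose right side is partitioned into classes $B_1,\dots,B_N$. Let $m$ be an integer with $N\le m\le Np$.

We call $(H,m)$ *dense* if one can choose one vertex from each class, and a set $F$ of $m$ edges among the chosen vertices, so that no vertex lies in more than $p$ edges of $F$. We call it *$t$-sparse* if every set with at most $t$ vertices in each class spans at most $m/2$ edges.

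**Lemma 1.** *There is $c_0>0$ such that, for every sufficiently large $p$, a 3SAT formula of size $\nu$ can be transformed in time $\nu^{O(\log p)}$ into such a pair $(H,m)$, with at most $Np^{O(1)}$ vertices and edges, in either of two ways.*

*(a) Randomized: with probability at least $4/5$, a satisfiable formula gives a dense pair and an unsatisfiable one gives a $c_0p$-sparse pair.*

*(b) Deterministic: a satisfiable formula gives a dense pair and an unsatisfiable one gives a $p^{c_0}$-sparse pair.*

The proof adapts the subsampling arguments of Manurangsi [14] and of Lee and Manurangsi [13]. It is given in Appendix A.

### 3.3 A small set of outcomes

Let $c=(c_1,\dots,c_h)$ be a list of positive integers, called *coins*, with $c_1=1$. A *relation* is a vector in $\{-1,0,1\}^h$ orthogonal to $c$. Write $e_i$ for the $i$th unit vector. The *cost* of coin $i$ is the least number of relations, counted with repetition, whose sum is $e_i-c_ie_1$.

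**Lemma 2.** *Every sufficiently large integer $T$ is the sum of a list of $O(\log T/\log\log T)$ coins in which coin $i$ has cost at most $6c_i$.*

*Proof.* Let $q\ge4$ be the least power of two with $q^q\ge T$, so that $q=O(\log T/\log\log T)$. Let $d$ be the largest integer with $3q^d\le T$. Then $1\le d<q$.

Choose $d$ columns of the Sylvester–Hadamard matrix of order $q$, and index them by $0,\dots,d-1$ so that column $d-1$ is the all-ones column. Call the resulting $\pm1$ matrix $W$. Take coins
$$
v_i=q^i\quad(0\le i\le d),\qquad u_j=\sum_{i<d}W_{ji}v_i\quad(1\le j\le q),
$$
with $v_0$ as the first coin. Since $q\ge4$, we have $u_j\ge\frac23q^{d-1}>0$. Orthogonality of the columns gives
$$
\sum_jW_{ji}u_j=qv_i=v_{i+1}\qquad(i<d).\tag{1}
$$
In particular $\sum_ju_j=q^d$, so the coins so far sum to at most $\frac73q^d\le T$.

The remainder is less than $3q^{d+1}$, so it can be written as $\sum_{i\le d}\delta_iq^i$ with integers $0\le\delta_i<3q$. For $1\le j\le\max_i\delta_i$, add the coin $t_j=\sum_{i:\delta_i\ge j}v_i$. There are now at most $5q$ coins, and their sum is $T$.

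To bound the costs, write $e(x)$ for the unit vector of coin $x$. Orthogonality also gives
$$
e(v_{i+1})-q\,e(v_i)=\Big[e(v_{i+1})-\sum_jW_{ji}e(u_j)\Big]+\sum_jW_{ji}\Big[e(u_j)-\sum_{i'<d}W_{ji'}e(v_{i'})\Big].
$$
By (1) and the definition of $u_j$, this is a sum of $q+1$ relations. Hence $\operatorname{cost}(v_{i+1})\le q\operatorname{cost}(v_i)+q+1$, and induction yields $\operatorname{cost}(v_i)\le3(v_i-1)$. One more relation gives
$$
\operatorname{cost}(t_j)\le3t_j,\qquad
\operatorname{cost}(u_j)\le3\sum_{i<d}v_i\le4q^{d-1}\le6u_j .\qquad∎
$$

**Lemma 3.** *For every sufficiently large $l=2p+1$, there are $s=O(\log l/\log\log l)$ positive integer weights $w_0=1,w_1,\dots,w_{s-1}$, with sum $l$, that have the following property. For all integers $j\ge0$ and $z\le jl/8$, there is a list of $jl-2z$ subsets of $\{0,\dots,s-1\}$ such that:*

- *every subset has weight $p$;*
- *the index $0$ belongs to exactly $jp$ of them;*
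- *every other index belongs to exactly $jp-z$ of them.*

We view index $i$ as an outcome of probability $w_i/l$, and each subset as the outcomes in which one user is matched. Thus $jl-2z$ users can fairly share $jp$ jobs in outcome $0$ and $jp-z$ jobs in every other outcome.

*Proof.* Write $p=4T+\rho$ with $1\le\rho\le4$, and take the coins of Lemma 2 for $T$. Put $y=4\cdot\mathbf 1+\rho e_1$, so that $c\cdot y=p$. For each coin $i$, create $2y_i$ outcomes of *type $i$* and weight $c_i$. Add outcome $0$, of weight $1$. The total weight is $2p+1$.

Let $a=jl-2z$. Then $a\ge3jl/4\ge\max(6jT,jp)$. By Lemma 2, the vector $j\sum_i(c_ie_1-e_i)$ is a sum of at most $6jT$ relations. Padding with zero vectors, write it as a sum $g_1+\dots+g_a$ of exactly $a$ relations.

Give the $u$th subset the demand vector $y+4g_u$. This vector has weight $p$, its $i$th entry lies between $0$ and $2y_i$, and its first entry is positive. The demands sum to
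$$
ay+j(pe_1-y)=(jp-z)\cdot2y+jp\,e_1 .
$$

Put outcome $0$ into any $jp$ of the subsets, and reduce their first demand by one. Then, for each $i$, deal the $2y_i$ outcomes of type $i$ in cyclic order, giving each subset in turn as many consecutive outcomes as it demands. No subset receives an outcome twice, and every outcome is dealt exactly $jp-z$ times. ∎

### 3.4 Description of the reduction

Given $(H,m)$, we build $G$ from disjoint *groups*. Within a group, every user is adjacent to every job. The *deficit* of a set of users and jobs is $p\cdot\#\text{users}-l\cdot\#\text{jobs}$.

| Group | Copies | Users | Jobs | Deficit |
|---|---|---|---|---|
| hub job | one per class $A_i$ | $0$ | $1$ | $-l$ |
| hub user | one per class $B_i$ | $1$ | $0$ | $p$ |
| $P_a$ | one per left vertex $a$ | $3l$ | $3p$ | $0$ |
| $Q_b$ | one per right vertex $b$ | $3l$ | $3p$ | $0$ |
| $X$ | one group $X_e$ per edge $e$, and $Nl-m$ spare groups | $l-2$ | $p-1$ | $1$ |
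| $Y$ | one group $Y_e$ per edge $e$, and $Np-m$ spare groups | $2$ | $1$ | $-1$ |

The deficits sum to zero, so $r/n=p/l$.

Write $Z\to Z'$ to mean that every job of $Z$ is adjacent to every user of $Z'$. The edges between groups are exactly the following:

- hub job of $A_i\to P_a$, for $a\in A_i$;
- $Q_b\to$ hub user of $B_i$, for $b\in B_i$;
- $P_a\to X_e$, $\;Y_e\to X_e$ and $Y_e\to Q_b$, for each edge $e=ab$ of $H$;
- every $P_a\to$ every spare $X$, and every spare $Y\to$ every $Q_b$.

**Lemma 4.** *If $(H,m)$ is dense, then $G$ is balanced and $\sigma(G)=O(\log l/\log\log l)$.*

*Proof.* Fix the chosen vertices and the edge set $F$, and use the outcomes of Lemma 3. Attach each hub permanently to the group of the chosen vertex in its class. In outcomes other than $0$, every job stays in its group. In outcome $0$, make the following loans.

- For $e=ab\in F$, the group $P_a$ lends one of its own jobs to $X_e$, and $Y_e$ lends its job to $Q_b$.
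- For $e\notin F$, the group $Y_e$ lends its job to $X_e$.
- Each chosen $P_a$ lends $l-\deg_F(a)$ further jobs of its own to spare $X$ groups. These loans number $Nl-m$, so we can give one to each spare $X$.
- Each chosen $Q_b$ borrows the jobs of $p-\deg_F(b)$ spare $Y$ groups. This uses all $Np-m$ of them.

Thus a chosen $P_a$ lends $l\le3p$ jobs and a chosen $Q_b$ borrows $p$ jobs. Every group now falls under Lemma 3:

| Group | Users | Jobs in outcome $0$ | Jobs otherwise | $(j,z)$ |
|---|---|---|---|---|
| any $X$ | $l-2$ | $p$ | $p-1$ | $(1,1)$ |
| any $Y$ | $2$ | $0$ | $1$ | $(0,-1)$ |
| unchosen $P_a$ or $Q_b$ | $3l$ | $3p$ | $3p$ | $(3,0)$ |
| chosen $P_a$ with its hub | $3l$ | $p$ | $3p+1$ | $(1,-l)$ |
| chosen $Q_b$ with its hub | $3l+1$ | $4p$ | $3p$ | $(4,p)$ |

In each row $z\le jl/8$. In every outcome, Lemma 3 selects as many users of each group as the group has jobs available, and it selects each user with probability $p/l$.

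All these users are adjacent to all jobs available to their group, except that a hub user is not adjacent to borrowed jobs. When she is selected, we first give her one of the jobs of $Q_b$. We obtain one matching for each outcome, and together they form a fair lottery. ∎

**Lemma 5.** *If $(H,m)$ is $t$-sparse, then every lottery on $G$ of size at most $t$ matches some user with probability at most $\lambda-m/(2ln)$.*

*Proof.* Call a vertex of $H$ *open* if some matching in the lottery joins its group to the hub of its class. Each class has at most $t$ open vertices, so the number $f$ of edges with both ends open is at most $m/2$.

Let $Z$ be the union of the following groups:

- all hub users and all spare $Y$ groups;
- $Q_b$ for every open $b$, and $Y_e$ for every edge $e$ whose right end is open;
- $X_e$ for every edge $e=ab$ with $b$ open and $a$ not open;
- $P_a$ for every $a$ that is not open.

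The lottery matches users of $Z$ only to jobs of $Z$. For the users of the listed groups $Q_b$, $Y$ and $X_e$, all neighbours lie in $Z$. A hub user takes jobs only from groups $Q_b$ with $b$ open. If $a$ is not open, the users of $P_a$ never take the hub job, which is their only outside neighbour.

The listed groups $Y_e$ outnumber the listed groups $X_e$ by $f$. The deficit of $Z$ is therefore
$$
Np-(Np-m)-f\ge m/2 .
$$
If $Z$ has $n'\le n$ users, it has at most $\lambda n'-m/(2l)$ jobs. This bounds the sum of these users' satisfaction probabilities, and the lemma follows. ∎

*Proof of Theorem 1.* Apply Lemma 1(a) and build $G$. Since $n\le Nl^{O(1)}$ and $m\ge N$, the shortfall in Lemma 5 exceeds $l^{-C}$ for a suitable constant $C$. Lemmas 4 and 5 give the two cases.

It remains to ensure that the output is balanced. We test this. If the test fails, then $(H,m)$ is not dense, and we output the graph of Example 1 instead. That graph is a No instance. In a lottery of size less than $p$, the versatile applicant uses some $d<p$ jobs. These jobs and their $2d+1$ applicants have deficit $p-d\ge1$, so some applicant falls short by at least $l^{-2}$.

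Using Lemma 1(b) gives the deterministic statement. ∎

*Proof of Corollary 1.* For (a), take the largest odd $l$ with $C\log l/\log\log l\le s$. Then $cl=s^{\Omega(s)}$. For small enough $c'$, an algorithm as in (a) would solve the problem of Theorem 1, since its output can be checked.

For (b), run the deterministic reduction with $p=2^{\lceil(\log\nu)^A\rceil}$ for a constant $A$. It takes quasi-polynomial time and creates a gap of $p^{\Omega(1)}$, while $\log n=O((\log p)^{1+1/A})$. The gap exceeds $2^{(\log n)^{1-\varepsilon}}$ once $A>1/\varepsilon$ and $\nu$ is large. ∎

## 4 The worst-case size of a fair lottery

We now turn to bounds that need no complexity assumption. Let $\sigma^*(n,r)$ be the maximum of $\sigma(G)$ over balanced graphs with $n$ users and $r$ jobs. Define
$$
\mu=\mu(n,r)=\min\big\{\max(a,|ar-bn|)\;:\;a\ge1,\ b\ge0\text{ integers},\ ar\ne bn\big\}.
$$
Taking $a=1$ shows that $\mu\le\min(r,n-r)$.

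**Theorem 2.** *Fix $0<\eta<1/2$. For $\eta n\le r\le(1-\eta)n$,*
$$
\sigma^*(n,r)=\Theta\big(n/\mu(n,r)\big),
$$
*with constants depending only on $\eta$. In any balanced graph with these parameters, a fair lottery of size $O(n/\mu)$ can be found in polynomial time.*

**Corollary 2.** *Fix $\eta$ and let $r$ range over $[\eta n,(1-\eta)n]$.*

*(a) If $l>\sqrt n$, and in particular if $n$ and $r$ are coprime, then $\sigma^*(n,r)=\Omega(\sqrt n)$.*

*(b) For every $T\ge1$, we have $\sigma^*(n,r)=O(T\sqrt n)$ for all but at most $2n/T^2$ values of $r$.*

*(c) As $n\to\infty$, the average of $\sigma^*(n,r)$ over $r$ is $\Theta(\sqrt n)$.*

*Proof.* (a) Dirichlet's approximation theorem gives $1\le a\le\sqrt n$ and $b$ with $|ar-bn|\le\sqrt n$. Since $a<l$, this difference is nonzero. Hence $\mu\le\sqrt n$.

(b) Put $x=\sqrt n/T$. Fix $a\le x$ and let $g=\gcd(a,n)$. The congruence $ar\equiv\delta\pmod n$ has $g$ solutions if $g$ divides $\delta$, and none otherwise. At most $2x/g$ multiples $\delta$ of $g$ satisfy $0<|\delta|\le x$. Summing over $a$, at most $2x^2$ values of $r$ have $\mu\le x$.

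(c) Integrating (b) over $T$ gives the upper bound. The lower bound follows from (a), because $l$ divides $n$, and so only $\sum_{l\mid n,\ l\le\sqrt n}\varphi(l)=o(n)$ values of $r$ have $l\le\sqrt n$. ∎

### 4.1 The lower bound

The following construction generalizes Example 1.

**Lemma 6.** $\sigma^*(n,r)\ge\lfloor r/\mu\rfloor\ge r/(2\mu)$.

*Proof.* Let $(a,b)$ attain $\mu$, and put $\delta=ar-bn$ and $d=\lfloor r/\mu\rfloor\ge1$. Take $d$ complete bipartite *legs*, each with $a$ users and $b$ jobs. Take also a complete bipartite *core* with the remaining $n-da$ users and $r-db$ jobs. The core has a user because $da\le r<n$. Its number of jobs is
$$
r-db=\lambda(n-da)+d\delta/n .
$$
This is nonnegative because $d|\delta|/n\le\lambda$, and it is positive if $\delta>0$.

If $\delta>0$, join one core job to all users in the legs. If $\delta<0$, join one core user to all jobs in the legs. Call this vertex the hub.

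Put fractional value $|\delta|/n$ on an edge from the hub to each leg. These values sum to at most $\lambda$. In each leg and in the core, the residual demand of the users now equals the residual supply of the jobs. The fractional matching can therefore be completed, and the graph is balanced.

In a fair lottery, a leg has $a\lambda$ matched users in expectation and always has $b\ne a\lambda$ matched jobs. So the hub is matched into each leg with positive probability, which requires $d$ matchings. ∎

### 4.2 The upper bound

Put $D=n/\mu$ and $\kappa=\lceil16/\eta\rceil$. In two cases the $l$ matchings of [9] already suffice.

- If $\mu<2\kappa^3$, then $l\le n=O(D)$.
- If $\mu\ge l$, choose $1\le a<l$ with $ap\equiv1\pmod l$. Then $ar-bn=n/l$ for some $b\ge0$, so $\mu\le\max(a,n/l)$. Since $a<\mu$, we get $l\le D$.

Assume from now on that $2\kappa^3\le\mu<l$. Dirichlet's theorem gives $1\le a<\mu$ and $b$ with $|ar-bn|\le n/\mu$. The difference is nonzero since $a<l$, so its absolute value is at least $\mu$. Hence
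$$
\mu\le D.\tag{2}
$$

**Step 1: Finding a forest with few short edges.** Consider nonnegative edge values that sum to $r$ at each user and to $n$ at each job. They form a nonempty transportation polytope. Take a vertex $x$ of this polytope. It is integral, and its support is a forest. Call a forest edge *short* if $x_e<\mu/2$, and *long* otherwise.

**Lemma 7.** *There are at most $2D$ short edges.*

*Proof.* Delete the short edges, and consider a remaining component that was incident to one or two of them. If it has $a$ users and $b$ jobs, summing the vertex constraints gives $|ar-bn|<\mu$. In particular $a\ge1$. If $ar\ne bn$, then $a\ge\mu$ by the definition of $\mu$. Otherwise $l$ divides $a$, and again $a\ge\mu$. So there are at most $D$ such components.

The short edges form a forest on the components. In any forest, at least half of the non-isolated nodes have degree one or two. There are thus at most $2D$ non-isolated nodes, and at most that many edges. ∎

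**Step 2: Cutting the sample space in advance.** We use the interval $I=[0,n)$ as the sample space. Choose a prime $q$ with $\mu/(2\kappa^2)\le q\le\mu/\kappa^2$. Cut $I$ into $U=\lfloor n/q\rfloor$ *units* of length $q$ and a remainder of length less than $q$. Cut the $i$th unit into a *head* of length $i\bmod q$ and a *tail*. Using (2), we have
$$
\kappa\le q\le D\le U,\qquad \tfrac12\kappa^2D\le U\le2\kappa^2D,\qquad \eta U\ge8\kappa D.\tag{3}
$$

**Lemma 8.** *Any set of at least $\eta U/2$ units contains $\kappa$ distinct units whose head lengths sum to any prescribed residue modulo $q$.*

*Proof.* Let $R$ be the set of head lengths that occur at least $\kappa$ times in the given set. No length occurs more than $2U/q$ times, so
$$
\eta U/2\le|R|\cdot2U/q+\kappa q .
$$
By (3), $\kappa q\le\eta U/4$. Hence $|R|\ge\eta q/8\ge2q/\kappa\ge q/\kappa+1$.

By the Cauchy–Davenport theorem [5], the $\kappa$-fold sumset of $R$ modulo the prime $q$ has at least $\min(q,\kappa(|R|-1)+1)=q$ elements. Each length in $R$ is available $\kappa$ times, so distinct units can be used. ∎

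Such units can be found by dynamic programming over the residues.

**Step 3: Assigning an event to each edge.** We construct a set $E_e\subseteq I$ of length $x_e$ for each forest edge $e$, so that edges sharing a vertex get disjoint sets. Say that a set *splits* a unit if it contains some but not all of it. Root each tree at a user and work downwards, maintaining the following invariant:

> The set of an edge from a user to a child job splits at most $2\kappa$ units. The set of an edge from a job to a child user splits at most $4\kappa$ units.

Consider a vertex $v$. Let $E$ be the set of its parent edge, or the empty set if $v$ is a root. We partition $I\setminus E$ into parts, in this order:

1. if $v$ is a user, an *idle* part of length $n-r$;
2. a part of length $x_e$ for each long child edge $e$;
3. a part of length $x_e$ for each short child edge $e$.

These lengths add up to the length of $I\setminus E$. Call the parts of the first two kinds *long*. Each has length at least $\mu/2\ge8\kappa q$, and there are at most $2D$ of them.

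The set $I\setminus E$ consists of whole units, called *free*, and of *scrap* from the split units and the remainder. The scrap has length $\tau\le(4\kappa+1)q$. Since $E$ has length at most $r\le(1-\eta)n$, the number of free units is at least
$$
\eta U-4\kappa-1\ge\eta U/2+2\kappa D,\tag{4}
$$
where we used (3).

We rearrange $I\setminus E$ along a line, with the scrap first and then one *slot* of length $q$ for each free unit. The parts will be consecutive intervals of this line, so the positions of their boundaries are known before the slots are filled.

Let $y$ be a boundary between two long parts. Choose $\kappa$ free units, not yet used at $v$, whose heads have total length $h\equiv y-\tau\pmod q$. By (4), Lemma 8 applies at every such boundary. Place the heads in $[y-h,y)$ and the tails in $[y,y-h+\kappa q)$.

This fills exactly $\kappa$ consecutive slots, all within distance $\kappa q$ of $y$. Since long parts have length at least $8\kappa q$, these runs of slots lie inside the line, avoid the scrap and one another, and meet no other boundary. *No new cut of $I$ is needed at $y$.*

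Fill the remaining slots with the remaining free units. Every other boundary is the left end of the part of a short edge, and there we make one new cut. Take the part of each child edge $e$ as $E_e$.

A part splits at most $\kappa$ units at each of its two ends, and otherwise only units that contribute scrap to it. At a user, all scrap lies in the idle part, so each child set splits at most $2\kappa$ units. At a job, at most $2\kappa$ units contribute scrap, so each child set splits at most $4\kappa$ units. The invariant is preserved.

*Proof of Theorem 2.* Lemma 6 gives the lower bound.

For the upper bound, Step 2 creates at most $2U+1$ intervals, and Step 3 adds at most one cut for each short edge. By Lemma 7 and (3), $I$ is divided into at most $2U+1+2D=O(D)$ intervals. Every $E_e$ is a union of some of them.

Draw $\omega\in I$ uniformly and return $\{e:\omega\in E_e\}$. This is a matching, and it depends only on the interval containing $\omega$. The sets at each user are disjoint and have total length $r$, so the lottery is fair. All steps take polynomial time. ∎

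## 5 Related work

The egalitarian solution is due to Bogomolnaia and Moulin [3]. García-Soriano and Bonchi [9] raised the question of support size in this setting. They proved the bound $l$ for one block and the bound $n+1-k$ for $k$ blocks. A linear bound also follows from Carathéodory's theorem. We know of no earlier inapproximability result for $\sigma(G)$, and of no earlier bound involving $\mu(n,r)$.

The closest hardness results concern decompositions in which the value of every edge is prescribed. Dufossé and Uçar [6] proved that finding a smallest Birkhoff–von Neumann decomposition is NP-hard. Kulkarni, Lee and Singh [12] studied its parameterized complexity and approximation. Hartman et al. [10] proved constant-factor hardness for splitting a flow into few paths, and Borgwardt and Patterson [4] proved that finding sparse Wasserstein barycenters is hard. Our reduction relies on the freedom to choose the edge probabilities, and we make no claim about the problems in which they are fixed.

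Several ingredients have precedents. Encoding Label Cover by a flow that pays for each edge it opens is familiar from fixed-cost network design [7]. The pair $X_e,Y_e$ is the standard way to express an arc capacity in a transportation problem. In Lemma 1, the union bound over sets of labels follows Manurangsi [14], and the use of a much larger initial gap follows Lee and Manurangsi [13]. We sample individual pairs of labels, where they sample whole constraints, because Lemma 5 counts every consistent pair. Linear systems with coefficients in $\{-1,0,1\}$ that force weights of size $s^{\Omega(s)}$ were constructed by Håstad [11] and by Alon and Vũ [1]. Lemma 2 is a simple construction of this kind, which also controls the sum of the weights and the number of relations used.

## 6 Conclusions

As a function of the denominator $l$, or of the optimal size, the lottery of García-Soriano and Bonchi is essentially as small as an efficient algorithm can guarantee for a single block, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. As a function of the numbers of users and jobs, with their ratio bounded away from $0$ and $1$, it can be reduced to order $n/\mu(n,r)$ and no further.

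Three questions remain open: the best constant $c$ in Theorem 1, whether the linear gap holds under deterministic reductions, and the order of $\sigma^*(n,r)$ when $r/n$ tends to $0$ or $1$.

## References

1. N. Alon, V. H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory A* 79 (1997).
2. S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45 (1998).
3. A. Bogomolnaia, H. Moulin. Random matching under dichotomous preferences. *Econometrica* 72 (2004).
4. S. Borgwardt, S. Patterson. On the computational complexity of finding a sparse Wasserstein barycenter. arXiv:1910.07568.
5. H. Davenport. On the addition of residue classes. *J. London Math. Soc.* 10 (1935).
6. F. Dufossé, B. Uçar. Notes on Birkhoff–von Neumann decomposition of doubly stochastic matrices. *Linear Algebra Appl.* 497 (2016).
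7. G. Even, G. Kortsarz, W. Slany. On network design problems: fixed cost flows and the covering Steiner problem. *ACM Trans. Algorithms* 1 (2005).
8. U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM* 45 (1998).
9. D. García-Soriano, F. Bonchi. Fair-by-design matching. arXiv (2018); *Data Min. Knowl. Discov.* 34 (2020).
10. T. Hartman, A. Hassidim, H. Kaplan, D. Raz, M. Segalov. How to split a flow? *INFOCOM* (2012).
11. J. Håstad. On the size of weights for threshold gates. *SIAM J. Discrete Math.* 7 (1994).
12. J. Kulkarni, E. Lee, M. Singh. Minimum Birkhoff–von Neumann decomposition. *IPCO* (2017).
13. E. Lee, P. Manurangsi. Hardness of approximating bounded-degree Max 2-CSP and independent set on $k$-claw-free graphs. arXiv:2309.04099.
14. P. Manurangsi. A note on degree vs gap of Min-Rep Label Cover and improved inapproximability for connectivity problems. arXiv:1807.00936.
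15. R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27 (1998).

## Appendix A. Proof for Section 3.2: a gap problem on graphs

A *Label Cover instance* consists of a bipartite graph, a set of labels for each vertex, and a set of consistent pairs of labels for each edge. Its *value* is the largest fraction of edges made consistent by choosing one label per vertex. We use the following form of the PCP and parallel repetition theorems.

**Theorem 3 ([2, 15, 8]).** *There is $\gamma\in(0,1]$ such that, for every $k\ge1$, a 3SAT formula of size $\nu$ can be transformed in time $\nu^{O(k)}$ into a Label Cover instance on a $15^k$-regular bipartite graph, with at most $7^k$ labels per vertex. The value is $1$ if the formula is satisfiable, and at most $2^{-\gamma k}$ otherwise.*

The instances in [8] have degrees $3^k$ and $5^k$ on the two sides. Replacing each vertex by as many copies as its degree makes them regular and preserves the value [13, Lemma 10].

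*Proof of Lemma 1.* Take the instance of Theorem 3. Let it have $N$ vertices on each side, and put $\Delta=15^k$. Form a graph $H_0$ with one class for each vertex, consisting of its labels, and one edge for each consistent pair. It has $N\cdot2^{O(k)}$ vertices and edges. In both parts below, $k=O(\log p)$.

If the formula is satisfiable, some choice of one vertex per class spans a $\Delta$-regular subgraph of $H_0$. If it is not, then every set with at most $t$ vertices per class spans at most
$$
t^2\,2^{-\gamma k}N\Delta\tag{5}
$$
edges. To see this, enlarge the set so that it meets every class, and choose one of its vertices uniformly in each class. Each spanned edge has both ends chosen with probability at least $t^{-2}$, while every such choice spans at most $2^{-\gamma k}N\Delta$ edges.

*(b)* Take the largest $k$ with $15^k\le p$, and put $H=H_0$ and $m=N\Delta$. A satisfiable formula gives a dense pair. By (5), an unsatisfiable one gives a $t$-sparse pair for $t=2^{(\gamma k-1)/2}=p^{\Omega(1)}$.

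*(a)* Take the least $k$ with $2^{\gamma k/2}\ge4ep^2$. Then $\Delta\ge p$. Obtain $H$ by keeping each edge of $H_0$ independently with probability $\theta=p/(2\Delta)$, and put $m=\lceil Np/4\rceil$.

Suppose that the formula is satisfiable, and consider the edges kept from the $\Delta$-regular subgraph. Their number has mean $Np/2$ and variance at most $Np/2$. For large $p$, Chebyshev's inequality shows that it is at least $3Np/8$ with probability at least $9/10$.

Each degree $d$ among these edges has mean $p/2$ and variance at most $p/2$. Since $\max(d-p,0)\le(d-p/2)^2/(2p)$, its expected excess over $p$ is at most $1/4$. By Markov's inequality, the total excess over the $2N$ vertices is at most $5N$ with probability at least $9/10$.

When both events occur, deleting at most $5N$ edges leaves maximum degree at most $p$ and at least $3Np/8-5N\ge Np/4$ edges. The pair is then dense.

Suppose instead that the formula is unsatisfiable. Put $t=\lfloor\gamma p/192\rfloor$ and $g=\lceil m/2\rceil\ge Np/8$. Fix a set with between $1$ and $t$ vertices in each class, and let it span $M$ edges of $H_0$. By (5), the probability that at least $g$ of them are kept is at most
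$$
\binom Mg\theta^g\le\Big(\frac{eM\theta}{g}\Big)^g\le\big(4ep^2\,2^{-\gamma k}\big)^g\le2^{-\gamma kNp/16}.
$$
There are at most $(7^k)^{2Nt}\le2^{\gamma kNp/32}$ such sets. Hence $(H,m)$ is $t$-sparse with probability at least $1-2^{-\gamma kNp/32}\ge4/5$. ∎
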